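# One Forecast for All Risk-Averse Agents: Finite-Sample Optimality of Prediction Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

Kiyani, Pappas, Roth and Hassani (2025) proved that an agent maximizing value at risk loses nothing by playing max-min against a suitable prediction set. That set depends on the agent's utility and on the true distribution, and their finite-sample theorem guarantees safety only. They asked whether a single form of uncertainty quantification can serve many risk-averse agents.

We strengthen their result to a finite-sample optimality theorem that holds for all agents at once. From $O(n)$ samples and a finite family $\mathcal H$ of black-box models over $k$ labels, we learn one forecast without knowing any utility. Every agent, whatever its actions and risk level $\alpha$, derives from this forecast a prediction set with distribution-free coverage at least $1-\alpha$. Its utility certificate is within
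$$O\Big(\sqrt{(2^k\log n+\log|\mathcal H|)/(\alpha n)}\Big)$$
of the best safe plug-in policy built from the models, however misspecified they are. For agents with $m$ actions, $2^k$ is replaced by $\sum_i\min\{m,\binom ki\}$, and we prove that this term is necessary even with two models. The same forecast approaches the unrestricted optimum at a rate that is free of $k$ and minimax optimal up to a constant. The upper bounds extend to action-conditional safety.

## 1 Introduction

A predictive model is often trained once and used by many. A diagnostic model may inform a surgeon, a pharmacist and an infection-control team, who have different actions, stakes and tolerances for failure. Each needs a guarantee about their own decision, while the model's designer may know none of their objectives.

For a single agent, Kiyani et al. (2025) identified the right interface. The agent sees a feature $X$, takes an action $a(X)$ and receives utility $u(a(X),Y)$. It seeks a *utility certificate* $\nu(X)$ of largest mean subject to
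$$\Pr[u(a(X),Y)<\nu(X)]\le\alpha .$$
Their main result (Theorems 2.3 and 3.2) is that the optimum is attained by the max-min action over a prediction set. The set is computed from $u$, the true conditional law of $Y$ and one scalar multiplier. Their algorithm, Risk-Averse Calibration (RAC), substitutes a model for the true law. Their Theorem 4.1 shows that RAC is safe, but does not bound the utility it loses. They close by asking whether many risk-averse agents can be served simultaneously, as expectation maximizers can. This leads to our question:

> *Can one forecast, learned from finitely many samples, give every risk-averse agent a prediction set that is safe and nearly optimal?*

We show that it can, and we determine the number of samples required up to a logarithmic factor. In more detail:

1. **A sufficient condition.** If a forecast predicts the miscoverage of the relevant sets to accuracy $\rho$ on the square-root scale, its prediction sets lose only $O(\rho/\sqrt\alpha)$ in utility (Theorem 3.2).

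2. **The complexity of risk-averse agents.** The decision rules of all $m$-action agents together have complexity governed by
$$D(m,k)=\sum_{i=0}^k\min\Big\{m,\binom ki\Big\}\le\min\{m(k+1),2^k\}.$$
This stays bounded as $m$ grows (Proposition 3.3).

3. **Finite-sample algorithm.** *Universal Risk-Averse Calibration* (U-RAC) learns one forecast that serves all agents. Our main result, Theorem 4.3, retains safety under exchangeability and adds two optimality guarantees for arbitrary i.i.d. data.

4. **Lower bounds.** For marginal safety, one guarantee is optimal up to a constant and the other up to $\sqrt{\log n}$ (Theorems 5.1 and 5.2). Not knowing the utility costs about $D(m,k)/(\alpha\varepsilon^2)$ samples at small accuracy $\varepsilon$.

### 1.1 Related Work

**Risk-Averse Decisions.** The framework of Kiyani et al. (2025) has been extended to counterfactual decisions (Zheng and Jin, 2026) and to several reliability levels (Farzaneh and Simeone, 2026). Zhu et al. (2026) introduced action-conditional safety and the Lagrangian with one multiplier per action, both of which we use. Their finite-sample results concern coverage. In conformal robust optimization, Bao et al. (2025) study model selection, and Chen et al. (2026) bound suboptimality for polyhedral sets under regularity conditions. These works fix the decision problem in advance.

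**Forecasting for Many Agents.** Zhao et al. (2021), Noarov et al. (2023) and Roth and Shi (2024) construct forecasts for many expectation maximizers. Omniprediction (Gopalan et al., 2022) adds competition with a benchmark class. Rates near $n^{-1/2}$ are known for binary labels (Okoroafor et al., 2025) and for quantile forecasts of a scalar under proper losses (Kim et al., 2026). The general multiclass guarantee of Hu et al. (2026) decays as $n^{-1/(k+1)}$; see also arXiv:2612.32399 on that problem.

Closest in aim are Hu et al. (2023), who treat constrained problems with binary labels, and Bechavod et al. (2025), who treat online agents with long-term constraints. We use the structure of value at risk to cover all multiclass utilities, with no constraint violation and with nearly sharp dependence on $\alpha$, $m$ and $k$.

**Techniques.** Comparing true and forecast risk, for both an agent and its competitor, follows Gopalan et al. (2023). Our forecaster uses defensive forecasting (Vovk and Shafer, 2005), and one of its tests uses the robust Hellinger statistic of Suresh (2021). The agent's step combines adaptive conformal inference (Gibbs and Candès, 2021), dual descent (Balseiro et al., 2020) and the usual online-to-batch conversion. The lower bounds use Assouad's method.

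## 2 Risk-Averse Decision Making with Many Agents

### 2.1 Problem Formulation

Let $\mathcal X$ be a standard Borel space, $\mathcal Y$ a set of $k\ge2$ labels, and $\Delta$ the simplex of distributions on $\mathcal Y$. Write $p_x$ for the law of $Y$ given $X=x$. All maps are measurable.

An *agent* consists of a finite action set $\mathcal A$ of any size, a utility $u:\mathcal A\times\mathcal Y\to[0,1]$, a level $\alpha\in(0,1)$, and a partition of $\mathcal A$ into nonempty classes $\mathcal A_1,\dots,\mathcal A_J$. A *policy* is a randomized map from $X$ to a pair $(A,\nu)$ with $\nu\le u_{\max}:=\max_{a,y}u(a,y)$. Its value is $\mathrm{Val}=\mathbb E\nu$.

> **Risk-averse policy optimization.** Maximize $\mathbb E\nu$ subject to
> $$\Pr[u(A,Y)<\nu,\ A\in\mathcal A_j]\le\alpha\Pr[A\in\mathcal A_j],\qquad j=1,\dots,J.\tag{1}$$

We call policies satisfying (1) *safe*, and write $\mathrm{OPT}$ for the supremum of their values. Our main case is $J=1$, which is the problem RA-DPO of Kiyani et al. with randomization allowed. Singleton classes give the action-conditional problem of Zhu et al. If the largest class has $m$ actions, the agent's *complexity* is
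$$d=J\cdot D(m,k).$$
Every agent with $J=1$ has $d\le2^k$.

A *model* is a map $h:x\mapsto h_x\in\Delta$. A *forecast* $F$ is a randomized model: it issues $Q\sim F(X)$ in $\Delta$, independently of $Y$ given $X$. Its Hellinger error is
$$\mathrm{dist}(F)=\Big(\mathbb E\sum_y\big(\sqrt{Q(y)}-\sqrt{p_X(y)}\big)^2\Big)^{1/2},$$
and $\mathrm{dist}(h)$ is defined with $Q=h_X$.

### 2.2 From Policies to Prediction Sets

For $S\subseteq\mathcal Y$, let $v_j(S)=\max_{a\in\mathcal A_j}\min_{y\in S}u(a,y)$, with $v_j(\emptyset)=u_{\max}$. Call $(j,S)$ an *option* if $v_j(T)<v_j(S)$ for every $T\supsetneq S$. In particular, $(j,\mathcal Y)$ is an option. To *play* an option is to take a max-min action for $S$ within $\mathcal A_j$ and certify $v_j(S)$. When $J=1$, this is the usual max-min rule.

**Lemma 2.1.**

*(i) For every $a\in\mathcal A_j$ and $\nu\le u_{\max}$, some option $(j,S)$ has $v_j(S)\ge\nu$ and $S\supseteq\{y:u(a,y)\ge\nu\}$.*

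*(ii) When $(j,S)$ is played, the certificate fails exactly when $Y\notin S$.*

*(iii) The sets in the options of one class lie in a union of $m$ chains. Hence there are at most $d$ options.*

It therefore suffices to consider *option policies*, which play a random option $(K,S)$. Parts (i) and (ii) restate the argument of Kiyani et al.

The set itself cannot be shared between agents. Let $\mathcal Y=\{0,+,-\}$, with $\Pr[Y=+]=\Pr[Y=-]=\alpha<1/2$ and no features. For $t\in\{+,-\}$, let agent $t$ have one action, with utility $\mathbf 1[y\ne t]$. Each agent has $\mathrm{OPT}=1$. But any random set $S$ with coverage at least $1-\alpha$ has $\Pr[+\notin S]+\Pr[-\notin S]\le1$, so one agent's max-min value is at most $1/2$. We therefore share a forecast, from which each agent derives its own set.

## 3 The Near-Optimal Prediction Sets

For $q\in\Delta$ and multipliers $\beta\in[0,\infty)^J$, define
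$$R_\beta(q)=\operatorname*{argmax}_{\text{options }(j,S)}\ \big\{v_j(S)+\beta_j(\alpha-q(S^c))\big\}.\tag{2}$$
Ties are broken by a fixed order on pairs $(j,S)$. For $J=1$ and $q=p_x$, this is the optimal-set formula of Kiyani et al., written as a maximization over sets.

We also use a capped rule $\bar R_\beta$. If some $\beta_j>1/\alpha$, it plays $(j,\mathcal Y)$ for the first such $j$. Otherwise it equals $R_\beta$. With $(K,S)=\bar R_\beta(Q)$, its true Lagrangian value is
$$L(\beta)=\mathbb E\big[v_K(S)+\beta_K(\alpha-\mathbf 1[Y\notin S])\big].$$

**Definition 3.1.** For an option policy $(K,S)$, possibly depending on $Q$, and $w\in[0,1]^J$, let
$$\mathrm{err}_w=\mathbb E\big[w_K\mathbf 1[Y\notin S]\big],\qquad \widehat{\mathrm{err}}_w=\mathbb E\big[w_KQ(S^c)\big].$$
The forecast is *$\rho$-calibrated* for this policy if $\big|\sqrt{\mathrm{err}_w}-\sqrt{\widehat{\mathrm{err}}_w}\big|\le\rho$ for all $w$.

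For $J=1$, the definition compares just two numbers, the true and the forecast miscoverage.

**Theorem 3.2.** *Let $\pi$ be a safe option policy and let $\rho\le\sqrt\alpha$. If $F$ is $\rho$-calibrated for $\pi$ and for every $R_\beta(Q)$, then*
$$\inf_{\beta\ge0}L(\beta)\ \ge\ \mathrm{Val}(\pi)-6\rho/\sqrt\alpha .$$
*Moreover, every forecast $F$ is $\mathrm{dist}(F)$-calibrated for every option policy.*

To obtain calibration for all agents, we count their behaviors. Let $\mathcal R_d$ consist of all maps $\varphi\circ R_\beta:\Delta\to2^{\mathcal Y}$. Here the agent ranges over all agents of complexity $d$, $\beta$ is arbitrary, and $\varphi$ sends each option of the agent to the set in one of its options.

**Proposition 3.3.** *Let $Z\subseteq\Delta$. Suppose that, for each $S,T\subseteq\mathcal Y$, the pair $(q(S),q(T))$ takes at most $\ell$ values as $q$ ranges over $Z$. Then $\mathcal R_d$ has at most $(2\ell d^5)^{2d}$ distinct restrictions to $Z$.*

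This is where risk aversion helps. An expectation maximizer with many actions can have arbitrarily many best-response regions. A risk-averse agent with $J=1$ enters (2) only through the $2^k$ numbers $v_1(S)$.

## 4 The Main Algorithm: Universal Risk-Averse Calibration (U-RAC)

We are given a finite nonempty family $\mathcal H$ of models and three blocks of $n\ge2$ samples. Forecasts take values in the grid
$$G=\{q\in\Delta:\ k(n+1)q(y)\text{ is a positive integer for every }y\}.$$
If $d\le n$ and $\mathcal R_d$ is nonempty, then $k<d$, so $k(n+1)+1\le n^2$. Proposition 3.3 with $\ell=n^4$ then gives
$$\mathcal R_d\text{ has at most }n^{20d}\text{ restrictions to }G,\text{ or to any }2n\text{ points of }\Delta.\tag{3}$$

**Algorithm 1: U-RAC**

*Stage I, run once with no information about the agents.*

1. For each $d\le n$, form a collection $\mathcal C_d$ of at most $2|\mathcal H|n^{20d}$ set-valued maps.
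   - Choose one $r\in\mathcal R_d$ for each distinct restriction to $G$, and include $(x,q)\mapsto r(q)$.
   - For each $h\in\mathcal H$, choose one $r\in\mathcal R_d$ for each distinct restriction to the points $h_{X_i}$ of the first block, and include $(x,q)\mapsto r(h_x)$.

2. Form the following *tests* $e(x,q,y)$, with weights $\omega_e$ of total at most one:
$$e_h=\frac{h_x(y)+q(y)}{2q(y)},\qquad\omega_e=\frac1{2|\mathcal H|};$$
$$e_{C,\lambda}=1+\lambda\big(\mathbf 1[y\notin C(x,q)]-q(C(x,q)^c)\big),\qquad\omega_e=\frac1{8|\mathcal H|n^{20d+2}}.$$
Here $h\in\mathcal H$, $d\le n$, $C\in\mathcal C_d$ and $\lambda\in\{\pm2^{-1},\dots,\pm2^{-n}\}$.

3. Set $W_{e,0}=1$ and process the second block. At step $t$, for each $x$, let $F_t(x)$ be the lexicographically first distribution on $G$ minimizing
$$\max_y\ \mathbb E_{q\sim F_t(x)}\sum_e\omega_eW_{e,t-1}\,e(x,q,y).$$
Draw $Q_t\sim F_t(X_t)$ and set $W_{e,t}=W_{e,t-1}\,e(X_t,Q_t,Y_t)$.

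4. Output $F=\frac1n\sum_tF_t$.

*Stage II, run by each agent on the third block.*

5. Set $\eta=\alpha^{-1}\sqrt{J/(\alpha n)}$. Start every coordinate of $\beta^1$ at $1/\alpha+\eta$.

6. For $t=1,\dots,n$, draw $Q_t\sim F(X_t)$ and let $(K_t,S_t)=\bar R_{\beta^t}(Q_t)$. Update only coordinate $K_t$:
$$\beta^{t+1}_{K_t}=\max\big\{0,\ \beta^t_{K_t}+\eta(\mathbf 1[Y_t\notin S_t]-\alpha)\big\}.$$

7. Draw $\tau$ uniformly from $\{1,\dots,n\}$ and $Q\sim F(X_{\rm test})$. Play $\bar R_{\beta^\tau}(Q)$.

Write $\hat\pi$ for the resulting policy. Its safety and value are evaluated conditionally on Stage I, averaging over the third block, the test pair and the randomness of Stage II.

**Proposition 4.1.** *Fix any forecast $F$. If the third block and the test pair are exchangeable, then $\hat\pi$ is safe. If they are i.i.d., then also*
$$\mathrm{Val}(\hat\pi)\ge\inf_{\beta\ge0}L(\beta)-3\sqrt{J/(\alpha n)}.$$

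**Proposition 4.2.** *For i.i.d. data, with probability at least $1-\delta/2$, every test satisfies*
$$\mathbb E\Big[1-\frac1{e(X,Q,Y)}\Big]\le\frac2n\log\frac4{\delta\omega_e}.$$
*The expectation is over a fresh pair $(X,Y)$ and $Q\sim F(X)$.*

A *plug-in policy* is a mixture of policies of the form $\psi(R_\beta(h_X))$ or $\psi(R_\beta(Q))$. Here $h\in\mathcal H$, $\beta\ge0$, and $\psi$ is any map from options to pairs $(a,\nu)$ with $\nu\le u_{\max}$. The mixing is independent of $(X,Q,Y)$, and the components need not be safe. Let $\mathrm{OPT}_{\mathcal H}$ be the supremum of the values of safe plug-in policies.

**Theorem 4.3 (Main theorem).** *There is an absolute constant $C_0$ such that the following hold.*

*(a) If the samples and the test pair are exchangeable, then $\hat\pi$ is safe for every agent.*

*If they are i.i.d. from any distribution, then for every $\delta\in(0,1)$, with probability at least $1-\delta$ over Stage I, all agents simultaneously satisfy*

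$$\text{(b)}\qquad\mathrm{Val}(\hat\pi)\ \ge\ \mathrm{OPT}-\frac{C_0}{\sqrt\alpha}\left(\min_{h\in\mathcal H}\mathrm{dist}(h)+\sqrt{\frac{J+\log(2|\mathcal H|/\delta)}{n}}\right),$$

$$\text{(c)}\qquad\mathrm{Val}(\hat\pi)\ \ge\ \mathrm{OPT}_{\mathcal H}-C_0\sqrt{\frac{d\log n+\log(2|\mathcal H|/\delta)}{\alpha n}}.$$

*Here $\alpha$, $J$ and $d$ are the agent's own parameters.*

The algorithm does not use $\delta$, so integrating over $\delta$ gives the same rates in expectation.

**Implications.** Take $J=1$. Part (a) is the guarantee known for RAC. Part (b) is a finite-sample form of the optimality theorem of Kiyani et al. With $\mathcal H=\{p\}$ and $n\to\infty$, it recovers the fact that max-min play over valid prediction sets reaches $\mathrm{OPT}$. It needs neither a continuous feature law nor a unique maximizer in (2).

Part (c) requires no model to be accurate. Its benchmark includes each of the following, whenever it is safe:

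- The RAC sets $R_\beta(h_X)$, with the model and multiplier chosen for this agent by an oracle that knows the distribution.
- Any other way of acting on the set that U-RAC delivers. Thus max-min is nearly the best response on the actual distribution, whereas Proposition 2.2 of Kiyani et al. concerns the worst distribution.
- A policy at least as good as max-min play over any given nonempty prediction sets $C(x)$. To include it, add the model that is uniform on $C(x)$ to $\mathcal H$ and take $\beta>k$.

## 5 Lower Bounds

Throughout this section, $J=1$, $k\ge3$ and $\alpha\le1/4$, and $c>0$ is an absolute constant. Safety and value are averaged over all the data. We first show that part (b) cannot be improved, even for one known agent.

**Theorem 5.1.** *For all $n\ge1$, $N\ge2$ and $\sigma\ge0$, there are a two-action utility, a family $\mathcal H$ of at most $N$ models, and a finite set of distributions each satisfying $\min_{h\in\mathcal H}\mathrm{dist}(h)\le\sigma$, with the following property. Any procedure that uses $n$ samples and is safe on all these distributions has, on one of them,*
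$$\mathrm{OPT}-\mathrm{Val}\ \ge\ c\min\left\{1,\ \frac\sigma{\sqrt\alpha}+\sqrt{\frac{\log N}{\alpha n}}\right\}.$$

For part (c), we must say what it means to act on a forecast, since its digits could otherwise encode the whole sample. Call $(a,\nu)$ *dominated under $q$* if some pair $(a',\nu')$ has $\nu'>\nu$ and no larger failure probability under $q$. An agent *follows the forecast* if it never plays a pair dominated under $Q$. It may otherwise use $X$, the data and even the true distribution. Agents using U-RAC follow the forecast, by (2) and because every $q\in G$ has full support.

**Theorem 5.2.** *For all $m\ge2$ and $n\ge1$, there is a family $\mathcal H$ of two models with the following property. For every method that learns a forecast from $n$ samples without seeing the utility, there are a distribution and a utility with at most $m$ actions such that:*

*(i) $\mathrm{OPT}$ is attained by $R_\beta(h_X)$ for some $h\in\mathcal H$ and some $\beta$;*

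*(ii) every safe way of following the forecast has*
$$\mathrm{OPT}-\mathrm{Val}\ \ge\ c\min\left\{\frac1k,\ \sqrt{\frac{D(m,k)}{\alpha n}}\right\}.$$

Combine Theorem 4.3(c), Theorem 5.1 with $\sigma=0$, and Theorem 5.2. For $\varepsilon<c/k$, the number of samples needed to bring all $m$-action agents within $\varepsilon$ of $\mathrm{OPT}_{\mathcal H}$, in the worst case over families of $N\ge2$ models, is
$$\widetilde\Theta\left(\frac{D(m,k)+\log N}{\alpha\varepsilon^2}\right).$$
The tilde hides one logarithmic factor in the upper bound. With no limit on the number of actions, $D(m,k)=2^k$.

## 6 Discussion and Future Work

We have shown that the optimality of prediction sets survives finite samples, misspecified models and unknown utilities. One forecast suffices for all risk-averse agents, which answers the question of Kiyani et al. for finite label sets.

Several problems remain. A factor $\sqrt{\log n}$ separates Theorems 4.3(c) and 5.2, and we have no matching lower bound in $J$. Our forecasts and policies are randomized. Finally, the result is statistical: even when restricted to agents of complexity at most $d$, Stage I maintains $|\mathcal H|n^{O(d)}$ tests. An efficient algorithm with the same guarantees would be valuable.

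## References

- Balseiro, S., Lu, H., and Mirrokni, V. (2020). Dual mirror descent for online allocation problems. *ICML*.
- Bao, Y., Hu, Y., Ren, H., Zhao, P., and Zou, C. (2025). Optimal model selection for conformalized robust optimization. Preprint.
- Bechavod, Y., Lu, J., and Roth, A. (2025). Online omniprediction with long-term constraints. arXiv:2509.11357.
- Blumer, A., Ehrenfeucht, A., Haussler, D., and Warmuth, M. (1989). Learnability and the Vapnik–Chervonenkis dimension. *J. ACM* 36.
- de Bruijn, N. G., van Ebbenhorst Tengbergen, C., and Kruyswijk, D. (1951). On the set of divisors of a number. *Nieuw Arch. Wiskunde* 23.
- Chen, S., Zhou, W., and Zhu, S. (2026). Learning polyhedral conformal sets for robust optimization. arXiv:2605.08506.
- Farzaneh, A., and Simeone, O. (2026). Risk-averse decision making with multi-level reliability guarantees. arXiv:2609.11524.
- Gibbs, I., and Candès, E. (2021). Adaptive conformal inference under distribution shift. *NeurIPS*.
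- Gopalan, P., Kalai, A., Reingold, O., Sharan, V., and Wieder, U. (2022). Omnipredictors. *ITCS*.
- Gopalan, P., Hu, L., Kim, M., Reingold, O., and Wieder, U. (2023). Loss minimization through the lens of outcome indistinguishability. *ITCS*.
- Hu, L., Livni-Navon, I., Reingold, O., and Yang, C. (2023). Omnipredictors for constrained optimization. *ICML*.
- Hu, L., Tian, K., and Yang, C. (2026). Simultaneous Blackwell approachability and applications to multiclass omniprediction. arXiv:2602.17577.
- Kim, H., Gibbs, I., Mahoney, M., and Tibshirani, R. (2026). Online quantile omniprediction for proper losses. arXiv:2610.21342.
- Kiyani, S., Pappas, G., Roth, A., and Hassani, H. (2025). Decision theoretic foundations for conformal prediction: Optimal uncertainty quantification for risk-averse agents. arXiv:2502.02561.
- Noarov, G., Ramalingam, R., Roth, A., and Xie, S. (2023). High-dimensional prediction for sequential decision making. Preprint.
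- Okoroafor, P., Kleinberg, R., and Kim, M. (2025). Near-optimal algorithms for omniprediction. Preprint.
- Roth, A., and Shi, M. (2024). Forecasting for swap regret for all downstream agents. *EC*.
- Suresh, A. T. (2021). Robust hypothesis testing and distribution estimation in Hellinger distance. *AISTATS*.
- *The sample complexity of multi-class omniprediction* (2026). arXiv:2612.32399.
- Vovk, V., and Shafer, G. (2005). Good randomized sequential probability forecasting is always possible. *JRSS B* 67.
- Zhao, S., Kim, M., Sahoo, R., Ma, T., and Ermon, S. (2021). Calibrating predictions to decisions. *NeurIPS*.
- Zheng, Y., and Jin, Y. (2026). Prediction sets for counterfactual decisions. arXiv:2607.02206.
- Zhu, Z., Kiyani, S., Pappas, G., and Hassani, H. (2026). Conformal risk-averse decision making with action conditional guarantee. arXiv:2606.05551.

## A Proofs

### A.1 Proof of Lemma 2.1

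The set $S_0=\{y:u(a,y)\ge\nu\}$ has $v_j(S_0)\ge\nu$, including when it is empty. A maximal superset of $S_0$ with the same value gives an option. This proves (i).

Let $a$ be the action played for an option $(j,S)$. The set $S'=\{y:u(a,y)\ge v_j(S)\}$ contains $S$ and has $v_j(S')\ge v_j(S)$. Hence $S'=S$, proving (ii).

In particular, $S$ is a superlevel set of an action in $\mathcal A_j$. The superlevel sets of one action form a chain, and $m$ chains contain at most $\min\{m,\binom ki\}$ sets of size $i$. This proves (iii). ∎

### A.2 Proof of Theorem 3.2

If the cap is active at coordinate $j$, then $L(\beta)=v_j(\mathcal Y)+\alpha\beta_j>1\ge\mathrm{Val}(\pi)$.

Otherwise put $w=\alpha\beta\in[0,1]^J$ and $(K,S)=R_\beta(Q)$. Let primes refer to $\pi$, and set $\xi=2\rho\sqrt\alpha+\rho^2\le3\rho\sqrt\alpha$.

Comparing $(K,S)$ with $(K,\mathcal Y)$ in (2) gives $\beta_KQ(S^c)\le1$. Thus $\widehat{\mathrm{err}}_w\le\alpha$, and calibration gives
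$$\mathrm{err}_w\le\widehat{\mathrm{err}}_w+\xi.$$
Safety of $\pi$ gives $\mathrm{err}'_w\le\alpha\,\mathbb Ew_{K'}\le\alpha$, and calibration gives
$$\widehat{\mathrm{err}}{}'_w\le\alpha\,\mathbb Ew_{K'}+\xi.$$
Using these two inequalities and the pointwise optimality in (2),
$$\begin{aligned}L(\beta)&\ge\mathbb E\big[v_K(S)+\beta_K(\alpha-Q(S^c))\big]-\xi/\alpha\\&\ge\mathrm{Val}(\pi)+\mathbb Ew_{K'}-\widehat{\mathrm{err}}{}'_w/\alpha-\xi/\alpha\\&\ge\mathrm{Val}(\pi)-2\xi/\alpha.\end{aligned}$$

For the last claim, use the norm $\|f\|^2=\mathbb E\sum_yf(y)^2$. The two square roots in Definition 3.1 are the norms of $\sqrt{w_K\mathbf 1[y\notin S]\,p_X(y)}$ and $\sqrt{w_K\mathbf 1[y\notin S]\,Q(y)}$. By the triangle inequality, they differ by at most $\mathrm{dist}(F)$. ∎

### A.3 Proof of Proposition 3.3

**Step 1: Counting lists of options.** There are at most $d$ choices of $J$, each of which fixes $D=D(m,k)=d/J\ge k+1$. We claim that the family of sets in one class has at most $D^{4D}$ possibilities.

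If $2^k\le D^4$, list its at most $D$ members with repetition. This gives at most $2^{kD}\le D^{4D}$ families.

Suppose instead that $D<2^{k/4}$. At least $k/3$ integers $i$ lie in $[k/4,3k/4]$, and each has $\binom ki\ge2^{\min\{i,k-i\}}\ge2^{k/4}>D$. Each therefore contributes $m$ to $D$, so $mk\le3D$. Also $D$ determines $m$, because $D(\cdot,k)$ increases strictly until it reaches $2^k$.

By Lemma 2.1, the family lies in a union of $m$ maximal chains, and such a union has at most $D$ members. The number of families is thus at most $(k!)^m2^D\le k^{3D}2^D\le D^{4D}$. This proves the claim, so there are at most $d^{4d+1}$ lists of options.

**Step 2: Counting rules for one list.** The rule (2) maximizes $c_{j,S}+\beta_jq(S)$, where $c_{j,S}=v_j(S)-(1-\alpha)\beta_j$. Regard $(c,\beta)$ as a free parameter of dimension at most $2d$. The restriction of the rule to $Z$ is determined by the signs of the pairwise score differences. These are at most $\ell d^2/2$ distinct linear forms in $(c,\beta)$.

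By the standard bound on faces of a hyperplane arrangement, $N$ linear forms on $\mathbb R^b$ have at most $\sum_{i\le b}2^i\binom Ni\le(2N+1)^b$ sign patterns in $\{-,0,+\}^N$. So there are at most $(2\ell d^2)^{2d}$ restrictions. There are at most $d^d$ maps $\varphi$, and
$$d^{4d+1}(2\ell d^2)^{2d}d^d\le(2\ell d^5)^{2d}.\qquad∎$$

### A.4 Proof of Proposition 4.1

**Safety.** Write $Z_t=\mathbf 1[Y_t\notin S_t]$ and $B=1/\alpha+\eta$. A coordinate increases only when $Z_t=1$, which requires all coordinates to be at most $1/\alpha$. Hence no coordinate ever exceeds $B$. For each $j$ and every data sequence,
$$\eta\sum_{t:K_t=j}(Z_t-\alpha)\le\beta^{n+1}_j-\beta^1_j\le0.\tag{4}$$

The triples $(X_t,Q_t,Y_t)$ and the test triple are exchangeable, and $\beta^t$ depends only on the first $t-1$ of them. So $(\beta^t,Q,Y_{\rm test})$ has the same law as $(\beta^t,Q_t,Y_t)$. Taking expectations in (4) and dividing by $\eta n$ gives (1), by Lemma 2.1(ii).

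**Value.** Put $s=\sqrt{\alpha n/J}$, so that $\eta=1/(\alpha s)$. If $s<1$, the claim follows from $\mathrm{Val}(\hat\pi)\ge0$ and $L(0)\le1$. Assume $s\ge1$. The update gives
$$\|\beta^{t+1}\|^2\le\|\beta^t\|^2+2\eta\beta^t_{K_t}(Z_t-\alpha)+\eta^2(Z_t-\alpha)^2.$$
By (4), $\sum_t(Z_t-\alpha)^2\le\sum_tZ_t+n\alpha^2\le2\alpha n$. Telescoping gives
$$\frac1n\sum_t\beta^t_{K_t}(\alpha-Z_t)\le\frac{JB^2}{2\eta n}+\eta\alpha=\frac{(1+1/s)^2}{2s}+\frac1s\le\frac3s.$$
Since $\beta^t$ is independent of the $t$-th triple,
$$\mathrm{Val}(\hat\pi)=\frac1n\sum_t\mathbb E\,v_{K_t}(S_t)\ge\frac1n\sum_t\mathbb EL(\beta^t)-\frac3s.\qquad∎$$

### A.5 Proof of Proposition 4.2

Condition on the first block, which fixes the tests. Each test is bounded, is at least $1/2$, and satisfies $\sum_yq(y)e(x,q,y)=1$.

**Step 1: The weighted product stays small.** For any $p\in\Delta$, the integers $\max\{1,\lceil knp(y)\rceil\}$ sum to at most $k(n+1)$. Increasing them to this total and normalizing gives $q\in G$ with $p\le(1+1/n)q$ coordinatewise.

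Let $\Phi_t=\sum_e\omega_eW_{e,t}$. Against $y\sim p$, this $q$ has expected payoff at most $(1+1/n)\Phi_{t-1}$ in the finite game of Step 3 of the algorithm. By the minimax theorem, $F_t(x)$ achieves that bound against every $y$. Hence $\mathbb E\Phi_n\le(1+1/n)^n<3$.

**Step 2: Passing to the population.** Write $e_t=e(X_t,Q_t,Y_t)$, and let $\mu_{e,t}$ be the conditional mean of $1/e_t$ given the earlier steps. The product $N_e=\prod_t(e_t\mu_{e,t})^{-1}$ has mean one, and
$$\prod_t\mu_{e,t}^{-1/2}=\sqrt{W_{e,n}N_e}\le\tfrac12(W_{e,n}+N_e).$$
Thus $\mathbb E\sum_e\omega_e\prod_t\mu_{e,t}^{-1/2}\le2$. By Markov's inequality, with probability at least $1-\delta/2$, every test satisfies
$$\sum_t(1-\mu_{e,t})\le-\sum_t\log\mu_{e,t}\le2\log\frac4{\delta\omega_e}.$$
Finally, $\frac1n\sum_t\mu_{e,t}=\mathbb E[1/e(X,Q,Y)]$, because the data are i.i.d. and $F=\frac1n\sum_tF_t$. ∎

### A.6 Proof of Theorem 4.3

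Conditionally on Stage I, the third block and the test pair remain exchangeable. So (a) follows from Proposition 4.1.

Now let the data be i.i.d. If $F$ is $\rho$-calibrated for a safe option policy $\pi$ and for all $R_\beta(Q)$, then Theorem 3.2 and Proposition 4.1 give
$$\mathrm{Val}(\hat\pi)\ge\mathrm{Val}(\pi)-6\rho/\sqrt\alpha-3\sqrt{J/(\alpha n)}.\tag{5}$$
This also holds trivially when $\rho>\sqrt\alpha$. We work on the event of Proposition 4.2.

**Step 1: Part (b).** Fix $x$ and $q\in G$, and abbreviate $p=p_x$ and $h=h_x$. Put
$$f=1-\frac1{e_h}=\frac{h-q}{h+q},\qquad T=\sum_y\frac{(h-q)^2}{h+q},\qquad H=\|\sqrt p-\sqrt h\|_2.$$
Then $\sum hf=T/2$, $\sum hf^2\le T$, $|f|\le1$ and $T\ge\|\sqrt h-\sqrt q\|_2^2$. By Cauchy–Schwarz and the identity $\sqrt p+\sqrt h=2\sqrt h+(\sqrt p-\sqrt h)$,
$$\sum pf\ge T/2-H(2\sqrt T+H)\ge T/4-5H^2.$$
Average over $(X,Q)$. With $\kappa_0=\frac2n\log(8|\mathcal H|/\delta)$, Proposition 4.2 yields
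$$\mathbb E\|\sqrt{h_X}-\sqrt Q\|_2^2\le4\kappa_0+20\,\mathrm{dist}(h)^2.$$
Hence $\mathrm{dist}(F)\le6\,\mathrm{dist}(h)+2\sqrt{\kappa_0}$ for every $h\in\mathcal H$. By the last claim of Theorem 3.2, we may take $\rho=\mathrm{dist}(F)$ in (5). Taking the supremum over safe option policies proves (b).

**Step 2: Calibration for the representatives.** Part (c) is trivial when $d>n$, for $C_0$ large enough. So let $d\le n$, and put
$$\kappa=\frac2n\log\frac{32|\mathcal H|n^{20d+2}}\delta.$$
For $C\in\mathcal C_d$, let $Z=\mathbf 1[Y\notin C(X,Q)]$ and $z=Q(C(X,Q)^c)$, with means $a$ and $b$. We claim that
$$|\sqrt a-\sqrt b|\le4\sqrt\kappa.\tag{6}$$
Assume $a+b>0$. We have $1-1/(1+t)\ge t-2t^2$ for $t\ge-1/2$, and $(Z-z)^2\le Z+z$. Thus every $\lambda$ used by the algorithm satisfies
$$\lambda(a-b)-2\lambda^2(a+b)\le\kappa.$$

Let $\lambda_*=|a-b|/(4(a+b))\le1/4$. If $\lambda_*\ge2^{-n}$, choose $\lambda$ with the sign of $a-b$ and with $|\lambda|\in[\lambda_*/2,\lambda_*]$. This gives $(a-b)^2/(a+b)\le16\kappa$. If $\lambda_*<2^{-n}$, then directly
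$$\frac{(a-b)^2}{a+b}=16\lambda_*^2(a+b)\le32\cdot4^{-n}\le16\kappa.$$
Since $(\sqrt a-\sqrt b)^2\le(a-b)^2/(a+b)$, (6) follows.

**Step 3: Calibration for all rules.** As $Q\in G$, (6) already covers $r(Q)$ for every $r\in\mathcal R_d$. For $r(h_X)$, we use the following bound of Blumer et al. (1989). Suppose a well-behaved class of sets has at most $\Gamma$ traces on any $2n$ points, and $\gamma n\ge8$. Then the probability that some member of measure greater than $\gamma$ contains none of $n$ i.i.d. points is at most $2\Gamma\,2^{-\gamma n/2}$.

Apply this to the sets $\{x:r(h_x)\ne r'(h_x)\}$ with $r,r'\in\mathcal R_d$. The measurability condition holds because they form finitely many Borel families with Euclidean parameters. By (3), $\Gamma\le n^{40d}$. Choose
$$\gamma=\frac2n\log_2\frac{4|\mathcal H|n^{40d+1}}\delta$$
and take a union bound over $h\in\mathcal H$ and $d\le n$. With probability at least $1-\delta/2$, each $r(h_X)$ differs from its representative with probability at most $\gamma$.

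Passing to the representative then changes each of $a$ and $b$ by at most $\gamma$. So for every $r(Q)$ and $r(h_X)$ with $r\in\mathcal R_d$,
$$|\sqrt a-\sqrt b|\le\rho_d:=4\sqrt\kappa+2\sqrt\gamma.\tag{7}$$

**Step 4: Part (c).** Fix an agent of complexity $d$ and a safe plug-in policy $\pi$. By Lemma 2.1(i), we may assume that all its maps $\psi$ are option-valued. This replacement preserves the class played, does not lower the certificate, and adds no failures.

Consider one component of $\pi$ and $w\in\{0,1\}^J$. Replace its set by $\mathcal Y$ whenever $w_K=0$. The result is $r(Q)$ or $r(h_X)$ for some $r\in\mathcal R_d$, and its quantities $a,b$ are the component's $\mathrm{err}_w,\widehat{\mathrm{err}}_w$. So (7) applies to them.

The function $(a,b)\mapsto(\sqrt a-\sqrt b)^2$ is convex. Hence the bound extends to all $w\in[0,1]^J$ and to mixtures. Thus $F$ is $\rho_d$-calibrated for $\pi$ and, by the same argument, for every $R_\beta(Q)$.

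Since $J\le d$, (5) proves (c). The two events used do not depend on the agent, and they hold together with probability at least $1-\delta$. ∎

### A.7 Proof of Theorem 5.1

**Two facts used in both lower bounds.** Single out three labels $0,+,-$. Let $X$ be uniform on $M$ points. For $\theta\in\{+,-\}^M$ and $\varepsilon\in[0,1]$, set
$$p^\theta_x(\theta_x)=\alpha(1+\varepsilon),\qquad p^\theta_x(-\theta_x)=\alpha,\tag{8}$$
with the other probabilities independent of $\theta$.

Flipping one sign changes the law of a sample by squared Hellinger distance
$$\frac{2\alpha(\sqrt{1+\varepsilon}-1)^2}M\le\frac{\alpha\varepsilon^2}{2M}.$$
The laws of $n$ samples are then within total variation $\sqrt{n\alpha\varepsilon^2/(2M)}$. So for uniform $\theta$, any randomized estimator $\hat\theta$ and a fresh $X$,
$$\varepsilon^2\le\frac M{2\alpha n}\quad\Longrightarrow\quad\Pr[\hat\theta_X\ne\theta_X]\ge\frac14.\tag{9}$$

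Next, put $\beta_*=1/(4\alpha)\ge1$ and
$$\Lambda_x(a,\nu)=\nu+\beta_*\big(\alpha-p^\theta_x\{y:u(a,y)<\nu\}\big).$$
Every safe procedure has $\mathrm{Val}\le\mathbb E\Lambda_X(A,\nu)$.

**The instance.** Put all remaining mass on label $0$. Use actions $t\in\{+,-\}$ with $u(t,y)=\frac34\mathbf 1[y\in\{0,t\}]$. The pair $(\theta_x,3/4)$ fails with probability $\alpha$, so $\mathrm{OPT}=3/4$.

Every pair has $\Lambda_x\le3/4$, and every pair with action $-\theta_x$ has $\Lambda_x\le3/4-\varepsilon/4$. Viewing the action as an estimator, (9) gives $\mathrm{OPT}-\mathrm{Val}\ge\varepsilon/16$ for some $\theta$. We make two choices of parameters.

- Take $M=\lfloor\log_2N\rfloor$, $\varepsilon=\min\{1,\sqrt{M/(2\alpha n)}\}$, and let $\mathcal H$ contain all $p^\theta$. The model error is zero. Also $R_{\beta_*}(p^\theta_X)$ is optimal, so $\mathrm{OPT}_{\mathcal H}=\mathrm{OPT}$.
- Take $M\ge2\alpha n$, $\varepsilon=\min\{1,\sigma/\sqrt\alpha\}$, and let $\mathcal H$ contain only the model with all signs $+$. Its squared error is at most $\alpha\varepsilon^2/2\le\sigma^2$.

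The choice with the larger $\varepsilon$ proves the theorem. ∎

### A.8 Proof of Theorem 5.2

**Step 1: Distributions and models.** Let $I=\mathcal Y\setminus\{0,+,-\}$. The subsets of $I$ can be partitioned into symmetric chains, each having one set of every size from $i$ to $|I|-i$ for some $i$ (de Bruijn et al., 1951). Keep the $\lfloor m/2\rfloor$ longest chains, or all of them if there are fewer. Let $\mathcal X$ be their union, so that features are subsets of $I$.

Exactly $\binom{k-3}i$ chains meet level $i$, and they are the longest ones. Hence $M=|\mathcal X|=D(\lfloor m/2\rfloor,k-3)$. From $\binom ki=\sum_{l=0}^3\binom3l\binom{k-3}{i-l}$ and $m\le3\lfloor m/2\rfloor$, we get
$$D(m,k)\le8D(m,k-3)\le24M.$$

Set $\varepsilon=\min\{1/(4k),\sqrt{M/(2\alpha n)}\}$ and $g=\varepsilon/8$, so that $4g\le1/(8k)$. Complete (8) by giving mass $1/(4k)$ to each label in $x$, zero to each label in $I\setminus x$, and the remainder to $0$. For $s\in\{+,-\}$, let $h^s$ be the conditional law with all signs equal to $s$. Take $\mathcal H=\{h^+,h^-\}$.

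**Step 2: Agents.** Fix $\theta$ and a sign $s$. For $S\in\mathcal X$, let $b(S)=g$ if $\theta_S=s$ and $b(S)=3g$ otherwise. For each sign $t$, define
$$T(S,t)=S\cup\{0,t\},\qquad r(S,t)=\frac34-\frac{|S|}{8k}+b(S)\,\mathbf 1[t=-s].$$
The values $r(S,t)$ lie in $(0,1)$ and decrease strictly along each chain. The agent has one action for each retained chain $\mathcal K$ and sign $t$, hence at most $m$ actions. Its utility is
$$u((\mathcal K,t),y)=\max\{r(S,t):S\in\mathcal K,\ y\in T(S,t)\},$$
where an empty maximum is zero.

For $\nu>0$, the set of labels on which a pair $((\mathcal K,t),\nu)$ succeeds is either empty or equal to some $T(S,t)$ with $\nu\le r(S,t)$. Conversely, each $T(S,t)$ is the success set of a pair with certificate $r(S,t)$. Denote that pair by $[S,t]$.

**Step 3: The model $h^s$ attains the optimum.** Let $V_x=3/4-|x|/(8k)\ge5/8$. We have
$$\begin{aligned}\Lambda_x[S,t]&=r(S,t)-\beta_*\frac{|x\setminus S|}{4k}-2g\,\mathbf 1[t\ne\theta_x]\\&\le V_x-\frac{|S\triangle x|}{8k}+b(S)\,\mathbf 1[t=-s]-2g\,\mathbf 1[t\ne\theta_x],\end{aligned}$$
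with equality when $S=x$. Thus $S\ne x$ gives $\Lambda_x\le V_x-g$. Pairs with $\nu\le0$ or with an empty success set have $\Lambda_x\le1/4\le V_x-g$. The same bounds hold when $\Lambda_x$ is computed under $h^s$. The two remaining candidates have the following values.

| Case | $[x,s]$ | $[x,-s]$ |
|---|---|---|
| $\theta_x=s$, under $p^\theta$ or $h^s$ | $V_x$ | $V_x-g$ |
| $\theta_x=-s$, under $p^\theta$ | $V_x-2g$ | $V_x+3g$ |
| $\theta_x=-s$, under $h^s$ | $V_x$ | $V_x+g$ |

In every case, the unique maximizer is $[x,\theta_x]$. By Lemma 2.1, $R_{\beta_*}(h^s_x)$ plays this pair. It fails with probability exactly $\alpha$ and maximizes the true $\Lambda_x$ at every $x$. It therefore attains $\mathrm{OPT}=\mathbb E\max\Lambda_X$, which proves (i).

**Step 4: The forecast must learn the signs.** Suppose $\theta_x=s$ and $Q(s)\le Q(-s)$. Every pair with success set $T(x,s)$ is then dominated under $Q$ by $[x,-s]$, whose certificate is larger by at least $g$. Every other pair has $\Lambda_x\le V_x-g$. Hence every safe way for agent $(\theta,s)$ to follow the forecast has
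$$\mathrm{OPT}-\mathrm{Val}\ \ge\ g\,\Pr\nolimits_\theta[\theta_X=s,\ Q(s)\le Q(-s)].\tag{10}$$

The forecast does not depend on $s$. Summing the right side of (10) over $s$ and averaging over $\theta$ gives $g\Pr[Q(\theta_X)\le Q(-\theta_X)]$. This is at least $g/4$, by (9) applied to the estimator that chooses the sign with the larger forecast probability.

So for some $(\theta,s)$, the right side of (10) is at least $g/8=\varepsilon/64$. Since $M\ge D(m,k)/24$, this proves (ii). ∎
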